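# A SHORT PROOF OF GLOBAL CONVERGENCE FOR A THREE-TERM MEMORY GRADIENT METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short, self-contained proof of the global convergence theorem of Sun and Liu for their three-term memory gradient method with Armijo-like steps. If $f\in C^1$ and the method generates an infinite sequence $\{x_k\}$ along which $f$ is bounded below, then $\liminf\|\nabla f(x_k)\|=0$; if $\nabla f$ is also uniformly continuous, then $\nabla f(x_k)\to0$. A triangle inequality shows that every search direction lies within $60^\circ$ of the negative gradient. Both assertions then follow from one estimate, without compactness and without the uniform positive lower bounds originally imposed on the direction parameters. For bounded step sizes and sufficiently large direction parameters, we also recover the results on quasi-convex and pseudo-convex functions.

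## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable. We are concerned with the problem

$$\min\{f(x):x\in R^n\}.\tag{1}$$

Miele and Cantrell [8] accelerated the gradient method for (1) by reusing the previous step, and Cragg and Levy [4] allowed several previous steps. Writing $g_k=\nabla f(x_k)$, the three-term method of Sun and Liu [9] is

$$d_k=-g_k+\beta_kd_{k-1}+\alpha_kd_{k-2},\qquad x_{k+1}=x_k+\lambda_kd_k.\tag{2}$$

Their main result [9, Theorem 1] has two parts. Unless $f(x_k)\to-\infty$, one has (i) $\liminf\|g_k\|=0$, and (ii) $g_k\to0$ if $\nabla f$ is uniformly continuous. The iterates may be unbounded.

The proof in [9] starts from two lemmas, $\|d_k\|\le c_1\|g_k\|$ and $g_k^Td_k\le-c_2\|g_k\|^2$, with constants depending on lower bounds for the parameters. It obtains (i) by passing to the limit along a convergent subsequence of directions. It obtains (ii) by a second argument, on the ratio of actual to predicted decrease. The same plan is followed in [10] for a more recent method. The shorter arguments known to us for related methods assume a Lipschitz gradient [5], or give only conclusions of type (ii) and stationarity of accumulation points [1, 3]. These do not yield (i) for unbounded iterates.

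In this paper, the two lemmas are replaced by one inequality with absolute constants, and the two convergence arguments by one. The upper bound on $\|d_k\|/\|g_k\|$, the limiting direction and the ratio estimates all disappear, as do the uniform lower bounds on the parameters. The contribution is Lemma 1 and the resulting common proof of (i) and (ii). The remaining ingredients are known. Angle conditions are classical [12]. The step size rule is that of Calamai and Moré [3], and applying the mean value theorem to a rejected step is standard [1]. The observation that the iterates have finite total path length when (i) fails is already in [9].

Section 2 describes the algorithm and estimates its directions. Section 3 proves the main theorem; these two sections rely on no cited result. Section 4, which the main theorem does not need, treats generalized convex functions.

## 2. The Three-term Memory Gradient Algorithm

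Let $\theta_k$ and $\bar\theta_k$ be the angles that $g_k$ makes with $d_{k-1}$ and $d_{k-2}$. Given $\Delta_1^k,\Delta_2^k>0$, the coefficients in (2) may be any numbers satisfying

$$-\frac{1}{1+\Delta_1^k-\cos\theta_k}\le\beta_k\frac{\|d_{k-1}\|}{\|g_k\|}\le\frac{1}{1+\Delta_1^k+\cos\theta_k},\tag{3}$$

$$-\frac{a_k}{1+\Delta_2^k-\cos\bar\theta_k}\le\alpha_k\frac{\|d_{k-2}\|}{\|g_k\|}\le\frac{a_k}{1+\Delta_2^k+\cos\bar\theta_k},\qquad a_k=\frac{1+\Delta_1^k}{2+\Delta_1^k}.\tag{4}$$

These are the intervals (6)–(11) of [9]. A term of (2) involving $d_0$ or $d_{-1}$ is zero, and the corresponding condition is omitted.

**Algorithm (NTMG).**

**Data:** $x_1\in R^n$, $0<\mu_1\le\mu_2<1$, $\gamma_1,\gamma_2>0$. Put $k=1$.

**Step 1:** Stop if $g_k=0$. Otherwise take any $\Delta_1^k,\Delta_2^k>0$ and form $d_k$ by (2)–(4).

**Step 2:** Take $\lambda_k>0$ with

$$f(x_k+\lambda_kd_k)\le f(x_k)+\mu_1\lambda_kg_k^Td_k,\tag{5}$$

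such that either $\lambda_k\ge\gamma_1$, or $\lambda_k\ge\gamma_2\lambda_k^*$ for some $\lambda_k^*>0$ with

$$f(x_k+\lambda_k^*d_k)>f(x_k)+\mu_2\lambda_k^*g_k^Td_k.\tag{6}$$

**Step 3:** Put $x_{k+1}=x_k+\lambda_kd_k$, increase $k$ by one and return to Step 1.

**Remark** In [9] it is further required that $\Delta_i^k\ge\Delta_i^0$ for fixed $\Delta_1^0,\Delta_2^0>0$. Every sequence generated there, including those of the modified FR, PR and HS methods, is therefore covered here.

**Lemma 1** *If $g_k\neq0$, then*

$$-g_k^Td_k\ge\tfrac14\|g_k\|^2\qquad\text{and}\qquad-g_k^Td_k\ge\tfrac12\|g_k\|\,\|d_k\|.$$

PROOF. Divide the vectors $g_k$, $d_k$, $\beta_kd_{k-1}$, $\alpha_kd_{k-2}$ by $\|g_k\|$, and call the results $e,d,u,v$. Thus $\|e\|=1$ and $e+d=u+v$. With $p=-e^Td$, we must show that $p\ge\frac14$ and $\|d\|\le2p$.

Put $N(w)=\|w\|+e^Tw$. We have $e^Tu=\pm\|u\|\cos\theta_k$, the sign being that of $\beta_k$, and similarly for $v$. So (3) and (4) read

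$$N(u)+\Delta_1^k\|u\|\le1,\qquad N(v)+\Delta_2^k\|v\|\le a_k.\tag{7}$$

This also holds for absent terms. Since $\|u\|\ge N(u)/2$, the first inequality gives $N(u)\le2/(2+\Delta_1^k)$. By the triangle inequality,

$$\|e+d\|+1-p=N(u+v)\le N(u)+N(v)\le\frac{3+\Delta_1^k}{2+\Delta_1^k}\le\frac32.$$

Hence $\|e+d\|\le p+\frac12$. Squaring gives the middle inequality in

$$0\le\|d\|^2-p^2\le3\left(p-\tfrac14\right)\le3p^2,$$

and the outer two are the Cauchy–Schwarz inequality and $(p-\frac12)^2\ge0$. This chain contains both $p\ge\frac14$ and $\|d\|\le2p$. □

In particular $d_k\ne0$, so the angles needed at later iterations are defined.

## 3. Convergence Analysis

The algorithm can stop only at a stationary point. From now on, $\{x_k\}$ is an infinite sequence generated by it. By (5) and Lemma 1, $\{f(x_k)\}$ is strictly decreasing.

**Theorem 1** *Let $f\in C^1$. Then either $f(x_k)\to-\infty$, or both of the following hold:*

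*(i) $\liminf_{k\to\infty}\|\nabla f(x_k)\|=0$;*

*(ii) if $\nabla f$ is uniformly continuous on $R^n$, then $\lim_{k\to\infty}\|\nabla f(x_k)\|=0$.*

PROOF. Let $\{f(x_k)\}$ be bounded below, and suppose that $\varepsilon>0$ is such that $K=\{k:\|g_k\|\ge\varepsilon\}$ is infinite. Summing (5) gives $\sum_k\lambda_k(-g_k^Td_k)<\infty$. The two inequalities of Lemma 1 then give, respectively,

$$\sum_{k\in K}\lambda_k<\infty,\qquad\sum_{k\in K}\|x_{k+1}-x_k\|<\infty.\tag{8}$$

So for all large $k\in K$ we have $\lambda_k<\gamma_1$, and (6) holds with $0<\lambda_k^*\le\lambda_k/\gamma_2$. By the mean value theorem, some $y_k$ between $x_k$ and $x_k+\lambda_k^*d_k$ satisfies $\nabla f(y_k)^Td_k>\mu_2g_k^Td_k$. Lemma 1 gives

$$(\nabla f(y_k)-g_k)^Td_k>(1-\mu_2)(-g_k^Td_k)\ge\tfrac12(1-\mu_2)\varepsilon\|d_k\|.$$

Also $\|y_k-x_k\|\le\|x_{k+1}-x_k\|/\gamma_2$. Thus, as $k\to\infty$ in $K$,

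$$\|y_k-x_k\|\to0,\qquad\text{while}\qquad\|\nabla f(y_k)-\nabla f(x_k)\|>\tfrac12(1-\mu_2)\varepsilon.\tag{9}$$

If (i) fails, choose $\varepsilon$ so that $K$ contains all large $k$. By (8), $\{x_k\}$ converges, and (9) contradicts the continuity of $\nabla f$ at its limit.

If $g_k\not\to0$, choose $\varepsilon$ so that $K$ is infinite. Then (9) says that $\nabla f$ is not uniformly continuous. This proves (ii). □

**Remark** Lemma 1 and Theorem 1 use only the inner product and the completeness of $R^n$. They hold, with the same proofs, for a continuously Fréchet differentiable function on any real Hilbert space.

## 4. Convergence Properties for Generalized Convex Functions

The other convergence results of [9] need bounded steps and large parameters. We assume:

**(Q′)** $\lambda_0=\sup_{k\ge1}\lambda_k<\infty$, and for all $k\ge2$,

$$\min\{\Delta_1^k,\Delta_2^k\}\ge\frac{\|g_k\|}{f(x_{k-1})-f(x_k)}.$$

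Bounded steps are also assumed in [9]. Assumption (Q) of that paper, as it enters the estimate (29) there, is the stronger lower bound with an additional factor $1+\|x_k\|$.

Since $N\ge0$ and $a_k<1$, (7) gives $\|u\|\le1/\Delta_1^k$ and $\|v\|\le1/\Delta_2^k$. Hence (Q′) implies

$$\|g_k+d_k\|\le2\,(f(x_{k-1})-f(x_k)),\qquad k\ge2.\tag{10}$$

The following alternative was proved for steepest descent by Kiwiel and Murty [6], and for gradient projection by Wang and Xiu [11]. We use the quasi-Fejér argument of [2, 6, 9], applied to a smoothed distance in place of the squared distance.

**Lemma 2** *Let $f\in C^1$ be quasi-convex and let (Q′) hold. Then either*

*(a) $\{x_k\}$ converges to a stationary point of $f$, or*

*(b) problem (1) has no solution, $\|x_k\|\to\infty$ and $f(x_k)\to\inf f$.*

PROOF. The set $T=\{y:f(y)\le f(x_k)\text{ for all }k\}$ contains every solution of (1) and every accumulation point of $\{x_k\}$. If $T$ is empty, there are no such points, and every value of $f$ exceeds some $f(x_k)$. This is (b).

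Otherwise $\{f(x_k)\}$ is bounded below. Let $y\in T$. By quasi-convexity, $f\le f(x_k)$ on the segment from $x_k$ to $y$, so $g_k^T(y-x_k)\le0$. The function $\varphi(x)=(1+\|x-y\|^2)^{1/2}$ therefore satisfies

$$\varphi(x_k-\lambda_kg_k)^2\le\varphi(x_k)^2+\lambda_k^2\|g_k\|^2.$$

Since $\varphi\ge1$ and $\varphi$ is 1-Lipschitz, for $k\ge2$ we obtain

$$\begin{aligned}\varphi(x_{k+1})-\varphi(x_k)&\le\tfrac12\lambda_k^2\|g_k\|^2+\lambda_k\|g_k+d_k\|\\&\le\frac{2\lambda_0}{\mu_1}(f(x_k)-f(x_{k+1}))+2\lambda_0(f(x_{k-1})-f(x_k)),\end{aligned}$$

where the last step uses (5), Lemma 1 and (10). So $\varphi(x_k)+2\lambda_0\mu_1^{-1}f(x_k)+2\lambda_0f(x_{k-1})$ is nonincreasing and bounded below. As $\{f(x_k)\}$ converges, $\|x_k-y\|$ converges for every $y\in T$.

In particular, $\{x_k\}$ is bounded and has an accumulation point $x_*\in T$. Taking $y=x_*$ shows that $x_k\to x_*$. By Theorem 1(i), $\nabla f(x_*)=0$. □

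Recall that $f$ is pseudo-convex if $\nabla f(x)^T(y-x)\ge0$ implies $f(y)\ge f(x)$. Every differentiable convex function has this property.

**Theorem 2** *Let $f\in C^1$ be pseudo-convex and let (Q′) hold. Then:*

*(i) $\{x_k\}$ is bounded exactly when (1) has a solution;*

*(ii) $f(x_k)\to\inf f$;*

*(iii) if (1) has a solution, then $\{x_k\}$ converges to a solution.*

PROOF. A pseudo-convex function on $R^n$ is quasi-convex [7, Chapter 9], so Lemma 2 applies. In case (a), the limit solves (1) by the definition of pseudo-convexity, and all three assertions follow. In case (b), the sequence is unbounded, there is no solution and $f(x_k)\to\inf f$, so they hold again. □

Lemma 2 contains Lemma 3 and Corollary 2 of [9], and Theorem 2 contains Theorem 2 and Corollary 1 of [9].
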